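# Global convergence of a randomized nonmonotone path search for regular Lipschitz equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Bütikofer's global convergence theorem for a nonsmooth Newton method with nonmonotone path search assumes that the linearization error is small along the computed sequence. For local Lipschitz functions $h:\mathbb R^n\to\mathbb R^n$ we remove this assumption by choosing the paths with a random look-ahead rule that uses only inexact Newton steps. The method may start at any point of differentiability. Almost surely, every accumulation point at which $h$ is metrically regular is a zero and is the limit of the whole sequence. This holds once the memory exceeds a non-explicit bound depending only on $n$, the local condition number and the parameters of the method. Neither semismoothness nor directional differentiability is needed. Bi-Lipschitz examples in the plane show that no monotone rule and no deterministic first-order rule for taking Newton steps has this property. We also obtain convergence rates and treat complementarity problems with Lipschitz data.

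**Keywords** Nonsmooth equations · Newton's method · Local Lipschitz function · Nonmonotone path search · Metric regularity · Global convergence

## 1 Introduction

The convergence theory of Newton's method for a nonsmooth equation $h(x)=0$ rests on two kinds of hypotheses: a regularity condition and an approximation condition. In Kummer's local theory these are called (CI) and (CA). The second does not follow from the first, and the undamped method can fail for a bi-Lipschitz function of one variable (Kummer 1988; Klatte and Kummer 2002, Chap. 10 and Example BE.1).

Global results need approximation properties away from the zeros as well. Ralph (1994) assumes a uniform Newton approximation. Han et al. (1992) and Bütikofer (2008) use technical conditions that control the linearization error as the step lengths tend to zero.

We show that, in finite dimensions, Bütikofer's algorithm needs no approximation condition at regular accumulation points if its paths are suitably chosen and its memory is long enough. A single Newton direction of a Lipschitz function may be useless at every step length of interest. But the Newton directions at almost all points carry a flow with bounded density towards smaller residuals. We prove that random Newton steps can follow such a flow with a probability that does not depend on the fine structure of $h$.

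Section 1.1 recalls the path search, and Sect. 2.1 gives our rule for the paths. Section 2.2 contains the probability estimate and two examples, which show that nonmonotonicity and randomness are both needed. The main result is Theorem 2 in Sect. 2.3. Fast local convergence is treated in Sect. 2.4 and complementarity problems in Sect. 3. Section 4 compares the result with other approaches and states its limits.

### 1.1 Newton's method and the path search

Throughout, $h\in C^{0,1}(\mathbb R^n,\mathbb R^n)$ is a local Lipschitz function. Norms are Euclidean, $\mathbb B$ is the closed unit ball, $|S|$ is the Lebesgue measure of a set $S$, and $\Theta(x)=\|h(x)\|$ is the merit function. By Rademacher's theorem, the set $D_h$ of points of differentiability has full measure.

For the generalized derivative $Gh(x,u)$ we take the contingent derivative. It equals $\{Dh(x)u\}$ for $x\in D_h$, and $\{h'(x;u)\}$ whenever the directional derivative exists.

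**Definition 1** (Newton step) Let $\alpha\in(0,1)$. A *Newton step of accuracy $\alpha$* leads from $x$ to $x+\tau u$, where $\tau>0$ and
$$\|h(x)+v\|\le\alpha\,\Theta(x)\quad\text{for some }v\in Gh(x,u).\tag{1}$$

The algorithm of Bütikofer (2008), which we call (PS), has parameters $\gamma,\sigma\in(0,1)$ and a memory $M\in\mathbb N_0$. At the iterate $y_l$ one chooses $\bar\tau_l\in(0,1]$ and a continuous path $p_l$ on $[0,\bar\tau_l]$, locally Lipschitz on $[0,\bar\tau_l)$, with $p_l(0)=y_l$ and
$$\operatorname{dist}\big(0,\,h(y_l)+Gh(y_l,p_l(\tau)-y_l)\big)\le(1-\tau)\Theta(y_l)\quad\forall\tau\in[0,\bar\tau_l].\tag{$*$}$$
One tests $\tau=\bar\tau_l,\sigma\bar\tau_l,\sigma^2\bar\tau_l,\dots$ until
$$\Theta(p_l(\tau))\le(1-\gamma\tau)\max_{0\le j\le m(l)}\Theta(y_{l-j}),\tag{$**$}$$
where
$$m(0)=0,\qquad 0\le m(l)\le\min\{m(l-1)+1,M\}.\tag{2}$$
The best of the tested points becomes $y_{l+1}$. The following theorem, proved there for normed spaces and general $Gh$, is quoted only for comparison.

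**Theorem 1** (Bütikofer 2008, Theorem 2 and Corollary 4) *Let (PS) generate an infinite sequence, and consider the iterates $y_{l+1}$ that attain the maxima in $(**)$. Assume the following along every convergent subsequence of them for which the step lengths passing $(**)$ tend to zero. Eventually there is a last rejected step length $\tau_l'$, and*
$$\frac{\|h(p_l(\tau_l'))-h(y_l)-v_l\|}{\tau_l'}\to0,\tag{T}$$
*where $v_l\in Gh(y_l,p_l(\tau_l')-y_l)$ realizes $(*)$. Then every accumulation point of $\{y_l\}$ is a zero of $h$.*

In place of (T) we use only a regularity property of $h$ at the accumulation point.

**Definition 2** (Regularity) Let $L,c>0$. The function $h$ is *$(L,c)$-regular* on an open set $\Omega$ if it is Lipschitz with rank $L$ on $\Omega$ and
$$h(x+r\mathbb B)\supset h(x)+cr\mathbb B\quad\text{whenever }x+r\mathbb B\subset\Omega.\tag{3}$$
A point is *$\kappa$-regular* if this holds on an open ball around it with $L\le\kappa c$. It is *regular* if it is $\kappa$-regular for some $\kappa\ge1$.

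This is openness with a linear rate, which is equivalent to metric regularity, also called pseudo-regularity (Klatte and Kummer 2002). It follows from local Lipschitz invertibility, but does not require local injectivity. Letting $r\downarrow0$ in (3) gives $Dh(x)\mathbb B\supset c\mathbb B$, so
$$\|Dh(x)\|\le L,\qquad\|Dh(x)^{-1}\|\le c^{-1}\qquad\forall x\in\Omega\cap D_h.\tag{4}$$

## 2 A randomized path search algorithm

### 2.1 The algorithm

Fix $\alpha,\gamma,\sigma\in(0,1)$ and $N\in\mathbb N\cup\{\infty\}$. All random draws are independent. If $Dh(z)$ is nonsingular, a *random direction of accuracy $\alpha$* at $z$ is the solution $u$ of
$$h(z)+Dh(z)u=\alpha\,\Theta(z)\,\xi,\qquad\xi\text{ uniformly distributed in }\mathbb B.$$

A *trial* from $x$, with reference value $R\ge\Theta(x)$ and scale $s\in(0,1)$, puts $z_0=x$ and does the following for $j=0,1,\dots$

- Draw $\tau_j$ uniformly from $(0,s)$. The trial *fails* if $j=N$, if $\tau_0+\dots+\tau_j>s$, or if $Dh(z_j)$ is singular or does not exist.
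- Draw a random direction $u_j$ of accuracy $\alpha$ at $z_j$ and put $z_{j+1}=z_j+\tau_ju_j$. The trial *fails* unless
$$\Theta(z_{j+1})\le(1-\gamma\tau_j)R.\tag{5}$$
- If $\Theta(z_{j+1})\le(1-\gamma s)\Theta(x)$, the trial *succeeds* and ends.

A *full trial* consists of one step with $\tau_0=1$ along a random direction of accuracy $\min\{\alpha,\Theta(x)\}$. It succeeds if $\Theta(z_1)\le(1-\gamma)\Theta(x)$, and then (5) holds as well.

Let $x_0\in D_h$ and $R_0\ge\Theta(x_0)$ be given.

**Step 1** Put $k=0$.

**Step 2** Stop if $h(x_k)=0$ or if $Dh(x_k)$ is singular.

**Step 3** Go through the levels $i=0,1,2,\dots$ until a trial from $x_k$ with reference value $R_k$ succeeds. Level $0$ consists of one full trial. Level $i\ge1$ consists of $i$ trials with scale $\sigma^i$. Let $i_k$ be the level of the successful trial.

**Step 4** Let $x_{k+1}$ be the last vertex of that trial and put $R_{k+1}=\Theta(x_k)$. Increase $k$ by one and return to Step 2.

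With $\Theta_k=\Theta(x_k)$ we have
$$\Theta_{k+1}\le(1-\gamma\sigma^{i_k})\,\Theta_k.\tag{6}$$
We write $y_0=x_0,y_1,y_2,\dots$ for the consecutive vertices of the successful trials, so that $\{x_k\}$ is a subsequence of $\{y_l\}$. Failed trials are discarded. Returning to a stored point after several unsuccessful steps is the watchdog idea of Chamberlain et al. (1982), which is also used by Dirkse and Ferris (1995).

### 2.2 Auxiliary results

We first check that the algorithm is a rule for choosing the paths in (PS).

**Proposition 1** (Feasibility)

(i) *Almost surely, all vertices lie in $D_h$ and every execution of Step 3 is finite. If the algorithm stops at a regular point, this point is a zero.*

(ii) *If $R_0=\Theta(x_0)$, then $\{y_l\}$ is a run of (PS) with memory $M=2N-1$ that consists of Newton steps of accuracy $\alpha$. For $N=\infty$, the bound $M$ is absent from (2).*

*Proof* (i) Given the past, each new vertex has a density, so it lies in $D_h$ almost surely. A trial makes at least $j$ steps with probability at most
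$$\mathbb P(\tau_0+\dots+\tau_{j-1}\le s)=1/j!.\tag{7}$$
Hence every trial ends. Choose $\gamma_1\in(\gamma,1)$ and $\epsilon>0$ with $\gamma_1(1-2\epsilon)\ge\gamma$. If $s$ is small, $\tau_0>\gamma_1s$ and $\|\xi\|\le\epsilon$, then differentiability at $x_k$ gives
$$\Theta(z_1)\le(1-(1-2\epsilon)\tau_0)\Theta_k\le(1-\gamma s)\Theta_k\le(1-\gamma\tau_0)R_k.$$
So each trial of a sufficiently high level succeeds with probability at least $(1-\gamma_1)\epsilon^n$, and Step 3 ends almost surely. The last assertion follows from (4).

(ii) Let $y_{l+1}=y_l+\tau_ju_j$ be a step of iteration $k$. Put $\bar\tau_l=(1-\alpha)\tau_j$ and $p_l(\tau)=y_l+\tau u_j/(1-\alpha)$. With $t=\tau/(1-\alpha)\in[0,1]$ we get
$$\|h(y_l)+tDh(y_l)u_j\|\le(1-t+t\alpha)\Theta(y_l)=(1-\tau)\Theta(y_l),$$
which is $(*)$. Let $m(l)$ be the number of steps from $x_{\max\{k-1,0\}}$ to $y_l$. Then (2) holds with $M=2N-1$, and the maximum in $(**)$ is at least $R_k$. By (5), the first test value $\bar\tau_l$ satisfies $(**)$. □

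The scale at which the argument in (i) works can be arbitrarily small, so it says nothing about convergence. For that we need two lemmas on measurable vector fields. In both, $C_1,\dots,C_I\subset\mathbb R^d$ are fixed nonempty, bounded, open, convex sets with $0\in\operatorname{cl}C_i$, and $K_i$ is the closed convex cone generated by $C_i$. Divergences are taken in the sense of distributions.

The first lemma says that a set which cannot be left by steps has no net outflow. Applying the divergence theorem to a reachable set is an idea from control theory; see Burago et al. (2017) for continuous motion in locally Lipschitz incompressible fields.

**Lemma 1** (Flux inequality) *Let $U$ be a bounded union of translates of the sets $C_i$. Let $v_i\in L^\infty(\mathbb R^d,\mathbb R^d)$ take values in $K_i$, and let $v=\sum_iv_i$ have divergence $f\in L^\infty$. Suppose that, for each $i$,*
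$$x+C_i\subset U\quad\text{for almost every }x\in U\text{ with }v_i(x)\ne0.\tag{8}$$
*Then $\int_Uf\le0$.*

*Proof* 1. *The set $U$ has finite perimeter.* Choose $a>0$ such that every $C_i$ contains a closed ball of radius $2a$. Since $U$ is bounded, there are finitely many closed balls of radius $a$ such that each of the translates forming $U$ contains one of them.

Let $U'$ be the union of those translates that contain one fixed ball, which we may take to be $a\mathbb B$. For $\|b\|=\vartheta a$ with $\vartheta\in(0,1)$, convexity gives $(1-\vartheta)U'\subset U'\cap(U'-b)$. Hence
$$|U'\,\triangle\,(U'-b)|\le2\big(1-(1-\vartheta)^d\big)|U'|\le2d\,|U'|\,\|b\|/a.$$
Thus $1_{U'}$ has bounded variation. So has $1_U$, because $U$ is a finite union of such sets.

We use De Giorgi's structure theorem (Ambrosio et al. 2000, Theorem 3.59). It gives $D1_U=\nu\mu$, with a finite measure $\mu$ and a unit vector field $\nu$, such that for $\mu$-almost every $z$
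$$|(U\triangle P_z)\cap(z+r\mathbb B)|=o(r^d),\qquad P_z=\{x:\langle x-z,\nu(z)\rangle>0\}.\tag{9}$$

2. *For such $z$ and small $r$, we have $\langle v,\nu(z)\rangle\ge0$ almost everywhere on $U\cap(z+r\mathbb B)$.* If $\langle\cdot,\nu(z)\rangle\ge0$ on $C_i$, then $\langle v_i,\nu(z)\rangle\ge0$. Otherwise $C_i$ contains a ball $b+2\epsilon\mathbb B$ on which $\langle\cdot,\nu(z)\rangle<0$. Since $C_i$ is open and convex with $0\in\operatorname{cl}C_i$, it contains $t(b+2\epsilon\mathbb B)$ for all $t\in(0,1]$.

Suppose that $r\le\epsilon$, $x\in z+r\mathbb B$ and $x+C_i\subset U$. Taking $t=r/\epsilon$, we see that $U$ contains the ball $z+rb/\epsilon+r\mathbb B$. This ball is disjoint from $P_z$ and lies within distance $O(r)$ of $z$. For small $r$ this contradicts (9). By (8), $v_i$ therefore vanishes almost everywhere on $U\cap(z+r\mathbb B)$.

3. Let $\varphi_r$ be the standard radial mollifier supported in $r\mathbb B$, and put $w_r=1_U*\varphi_r$. Let $F$ be smooth and nondecreasing, with $F=0$ on $(-\infty,3/4]$ and $F(1)=1$. Then $F(w_r)\to1_U$ in $L^1$, and
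$$\int fF(w_r)\,dx=-\int I_r\,d\mu,\qquad I_r(z)=\int\varphi_r(x-z)F'(w_r(x))\langle v(x),\nu(z)\rangle\,dx.$$
The functions $I_r$ are uniformly bounded. Fix $z$ with (9) and split $z+r\mathbb B$ into three parts.

- Outside $P_z$ we have $w_r\le1/2+o(1)$ uniformly, so the integrand vanishes for small $r$.
- The part in $P_z\setminus U$ contributes $o(1)$ by (9).
- On $P_z\cap U$ the integrand is nonnegative by part 2.

Hence $\liminf_{r\downarrow0}I_r(z)\ge0$, and Fatou's lemma gives the assertion. □

A compactness argument turns this into a uniform estimate.

**Lemma 2** (Uniform reachability) *For every $A>0$ there are $J\in\mathbb N$ and $\eta>0$, depending only on $A$ and the sets $C_i$, with the following property. Let $E_i\subset A\mathbb B$ be Borel sets, and let $v_i$ be measurable fields with values in $K_i$ and $\|v_i\|\le A\,1_{E_i}$. Suppose that*
$$\operatorname{div}\sum_iv_i=f_0-f_1,$$
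*where $f_0,f_1\le A\,1_{A\mathbb B}$ are probability densities and $f_0$ vanishes outside $C_{i'}$ for some index $i'$. Define*
$$g_0=1_{C_{i'}},\qquad g_{j+1}=\sum_i(g_j1_{E_i})*1_{C_i}.\tag{10}$$
*Then $\int g_jf_1\ge\eta$ for some $j\le J$.*

*Proof* Otherwise there are data, indexed by $q\in\mathbb N$, with $\int g_j^qf_1^q<1/q$ for all $j\le q$. Along a subsequence, $i'$ is constant and
$$1_{E_i^q}\to e_i,\qquad v_i^q\to v_i,\qquad f_0^q\to f_0,\qquad f_1^q\to f_1$$
weakly\* in $L^\infty$. Almost everywhere we have $v_i\in K_i$ and $\|v_i\|\le Ae_i$, since these constraints are closed and convex. The divergence equation and the stated properties of $f_0,f_1$ also pass to the limit.

Define $g_j$ by (10), with $e_i$ in place of $1_{E_i}$. For fixed $j$, the $g_j^q$ are uniformly bounded and vanish outside a fixed ball. If $g_j^q\to g_j$ in $L^1$, then weak\* convergence gives $g_{j+1}^q\to g_{j+1}$ pointwise, and hence in $L^1$. By induction $g_j^q\to g_j$ in $L^1$ for all $j$. Thus $\int g_jf_1=0$ for all $j$, and $f_1$ vanishes almost everywhere on
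$$U=\bigcup_j\{g_j>0\}.$$

Let $S_{ij}\subset A\mathbb B$ be the support of the measure $g_je_i\,dx$. Since the $C_i$ are open,
$$\{g_{j+1}>0\}=\bigcup_i(S_{ij}+C_i).$$
So $U$ is a bounded union of translates of the $C_i$. Almost every $x$ with $g_j(x)>0$ and $v_i(x)\ne0$ satisfies $e_i(x)>0$ and lies in $S_{ij}$. This proves (8). Lemma 1 now gives $\int_Uf_1\ge\int_Uf_0=1$, a contradiction. □

We apply Lemma 2 to the Newton flow, with time as an additional coordinate.

**Proposition 2** (Success of a trial) *For every $\kappa\ge1$ there are $N_0\in\mathbb N$ and $\pi,s_0\in(0,1)$, depending only on $n,\kappa,\alpha,\gamma,\sigma$, with the following property. Let $x\in D_h$, $\Theta(x)>0$ and $0<s\le s_0$. Let $h$ be $(L,c)$-regular, with $L\le\kappa c$, on an open set containing $x+2c^{-1}s\Theta(x)\mathbb B$. If $N\ge N_0$ and*
$$R\ge(1+\gamma\sigma s)\Theta(x),\tag{11}$$
*then a trial from $x$ with reference value $R$ and scale $s$ succeeds with probability at least $\pi$.*

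*Proof* Put
$$s_0=\min\Big\{\frac1{4\kappa},1-\gamma\Big\},\qquad\rho=\frac{\min\{\gamma\sigma,(1-\gamma)/2\}}{2\kappa+2}\le\frac18,\qquad\delta=\frac\alpha{4\kappa}.$$

1. *Scaling.* Write $z=x+c^{-1}s\Theta(x)w$ and $H(w)=h(z)/(s\Theta(x))$. Then $H$ is $(\kappa,1)$-regular on an open set containing $2\mathbb B$. Moreover $s\|H(w)\|=\Theta(z)/\Theta(x)$. This quantity equals $1$ at $w=0$ and lies in $[1/2,3/2]$ on $2\mathbb B$. At points of differentiability in $2\mathbb B$ put
$$V(w)=-s\,DH(w)^{-1}H(w).$$
By (4), $\|V\|\le3/2$.

Describe the vertex $z_j$ by $Y_j=(w_j,t_j)\in\mathbb R^{n+1}$, where $t_j=(\tau_0+\dots+\tau_{j-1})/s$. Thus $Y_0=0$. A step from $w\in2\mathbb B$ has increment $(t\omega,t)$, where $t$ is uniform in $(0,1)$ and, independently, $\omega$ is uniform in the ellipsoid
$$V(w)+\alpha s\|H(w)\|\,DH(w)^{-1}\mathbb B.$$
Its semi-axes lie between $2\delta$ and $2$.

Choose $b_1,\dots,b_I\in2\mathbb B$ such that the balls $b_i+\delta\mathbb B$ cover $2\mathbb B$, and put
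$$C_i=\{(w,t):0<t<\rho,\ \|w-tb_i\|<\delta t\}.$$
The density of the increment at $(t\omega,t)$ is $t^{-n}$ divided by the volume of the ellipsoid. With $\beta=\min\{1,1/|2\mathbb B|\}$ it follows that
$$\text{the increment has density at least }\beta\text{ on }C_i\text{ if }\|V(w)-b_i\|\le\delta.\tag{12}$$
Fix $i'$ with $\|V(0)-b_{i'}\|\le\delta$.

Let $E$ be the set of $(w,t)\in2\mathbb B\times[0,1]$ such that $H$ is differentiable at $w$ and $s\|H(w)\|\le1+2\kappa\rho s$. Partition $E$ into Borel sets $E_i$ on which $\|V(w)-b_i\|\le\delta$. A step that has its increment in some $C_i$ and ends in $E$ passes the test (5), because of (11) and
$$(1-\gamma\rho s)(1+\gamma\sigma s)\ge1+(\gamma\sigma-2\rho)s\ge1+2\kappa\rho s.$$
The trial succeeds if such a step ends in
$$Z=\{(w,t)\in E:s\|H(w)\|\le1-\gamma s\}.$$

2. *Newton curves.* Put $a=\rho b_{i'}/2$, $r=\delta\rho/16$ and $T=[\rho/2-r,\rho/2+r]$. Then $(a+r\mathbb B)\times T\subset C_{i'}$, since $\|w-tb_{i'}\|\le3r<\delta t$ on this set. Every $y\in H(a)+r\mathbb B$ satisfies
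$$s\|y\|\le1+2\kappa\rho s\le3/2.\tag{13}$$
For each such $y$ there is a curve $\Gamma_y:[0,1]\to2\mathbb B$, Lipschitz with rank $3/2$, such that
$$\Gamma_y(0)\in a+r\mathbb B,\qquad H(\Gamma_y(t))=e^{-st}y.\tag{14}$$

This follows by the usual lifting argument. By (3), $y$ has a preimage in $a+r\mathbb B$. For $q\in\mathbb N$, (3) and (13) then give successive preimages of $e^{-sj/q}y$, $j=1,\dots,q$, each within $3/(2q)$ of the previous one. All balls used lie in $2\mathbb B$, because $\|a\|+r+3/2\le2$. Linear interpolation and the Arzelà–Ascoli theorem give $\Gamma_y$.

The pairs $(y,\Gamma)$ with these properties form a compact subset of $\mathbb R^n\times C([0,1],\mathbb R^n)$. By the Kuratowski–Ryll-Nardzewski selection theorem, we may take $y\mapsto\Gamma_y$ to be Borel measurable.

3. *A flow with bounded density.* Let $(y,t')$ be uniform in $Q=(H(a)+r\mathbb B)\times T$, and put
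$$X(t)=(\Gamma_y(t),t'+t),\qquad0\le t\le1-\rho.$$
The map $(w,t'')\mapsto(e^{st}H(w),t''-t)$ sends $X(t)$ to $(y,t')$ and is Lipschitz with rank $3\kappa$ on $2\mathbb B\times\mathbb R$. So for every Borel set $S$,
$$\mathbb P(X(t)\in S)\le A_0|S|,\qquad A_0=(3\kappa)^{n+1}/|Q|.$$
In particular, for each $t$, $H$ is almost surely differentiable at $\Gamma_y(t)$. By (13), $X(t)\in E$ almost surely. Differentiating (14) gives $\Gamma_y'(t)=V(\Gamma_y(t))$ for almost all $(y,t)$.

Let $f_0$ and $f_1$ be the densities of $X(0)$ and $X(1-\rho)$. Let $\varrho\le A_0$ be the density of the measure $S\mapsto\int_0^{1-\rho}\mathbb P(X(t)\in S)\,dt$. The fields $v_i=\varrho\,1_{E_i}\cdot(V,1)$ take values in $K_i$. For every test function $\psi$,
$$\int\Big\langle\sum_iv_i,\nabla\psi\Big\rangle=\mathbb E\int_0^{1-\rho}\frac{d}{dt}\psi(X(t))\,dt=\int\psi\,(f_1-f_0).$$
Thus Lemma 2 applies with $d=n+1$ and $A=\max\{3,2A_0\}$. It gives $\int g_jf_1\ge\eta$ for some $j\le J$, where $J$ and $\eta$ depend only on $n,\kappa,\alpha,\gamma,\sigma$.

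The density $f_1$ vanishes almost everywhere outside $Z$, since
$$e^{-s(1-\rho)}(1+2\kappa\rho s)\le e^{-s(1+\gamma)/2}\le1-\frac{1+\gamma}2s+\frac{s^2}2\le1-\gamma s.$$
Therefore $\int_Zg_j\ge\eta/A$ for this $j$.

4. *Conclusion.* Put $N_0=J+1$ and consider the trial with its success test switched off. Let $P_j(S)$ be the probability that it makes $j+1$ steps without failing and that $Y_{j+1}\in S$. For Borel sets $S\subset E$ and $j<J$, part 1 gives
$$P_0(S)\ge\beta\,|S\cap C_{i'}|,\qquad P_{j+1}(S)\ge\beta\sum_i\int_{E_i}|S\cap(Y+C_i)|\,P_j(dY).$$
By induction, $P_j(S)\ge\beta^{j+1}\int_Sg_j$ for $j\le J$. The original trial succeeds with probability at least $P_j(Z)$ for each $j\le J$. So we may take $\pi=\min\{1/2,\beta^{J+1}\eta/A\}$. □

Proposition 2 uses the slack (11) of the nonmonotone rule, and it uses randomness. The following examples show that convergence can fail without either. In both, $\alpha\in(0,1)$ is arbitrary and $h$ is a bi-Lipschitz homeomorphism of $\mathbb R^2$, hence $(L,c)$-regular on the whole plane.

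**Examples**

(i) (Monotone Newton steps can be trapped) *There are such an $h$ and a nonempty open set $W$ on which $\Theta>1$, with the following property. No Newton step of accuracy $\alpha$ leaves $W$ without increasing $\Theta$.*

For $x=(x_1,x_2)$ put
$$\phi(x)=x_2+2|x_1|,\qquad\ell(x)=\phi(x)-3|x_1|.$$
Let $U=\{\ell>0\}$, an open convex cone. We use the metric
$$d(x,x')=\tfrac12|x_1-x_1'|+4|\phi(x)-\phi(x')|,$$
for which $\ell$ is Lipschitz with rank $6$.

In each strip $\{2^j\le\ell\le2^{j+1}\}$, $j\in\mathbb Z$, choose a maximal $2^{j-4}$-separated set, and let $\Sigma$ be the union of these sets. Let $\chi$ be the $d$-distance to $\Sigma\cup(\mathbb R^2\setminus U)$. On $U$ we have $\chi\le\ell/16$, while the distance to $\mathbb R^2\setminus U$ is at least $\ell/6$. So near each point of $U$, $\chi$ is the minimum of finitely many functions $d(\cdot,x')$.

Fix $\theta\in(1,1/\alpha)$ and $\Lambda=4\theta/(1-\alpha\theta)$, and define
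$$\psi(x)=x_1+\chi(x),\qquad h=(1+\phi+|\psi|,\ \Lambda\psi).$$
For fixed $\phi$, the function $\psi$ increases in $x_1$ with slopes in $[1/2,3/2]$. Hence each of the maps $x\mapsto(x_1,\phi)\mapsto(\psi,\phi)\mapsto h$ is a bi-Lipschitz homeomorphism of $\mathbb R^2$. Since $h(0)=(1,0)$, the open set $W=\{x\in U:\Theta(x)<\theta\}$ is nonempty. On it, $\Theta\ge h_1>1$.

Let $u$ satisfy (1) at $x\in W$. Near $x$ all our functions are piecewise affine, and a dot denotes the derivative in direction $u$. From (1) we get $|\dot h_1|>1-\alpha\theta$ and $|\dot h_2|\le2\theta$. Therefore
$$|\dot\psi|\le(1-\alpha\theta)/2<|\dot\phi|.$$
On the other hand $|\dot\chi|\ge4|\dot\phi|-|u_1|/2$, so that $|\dot\psi|\ge4|\dot\phi|-\frac32|u_1|$. Together these give $0<|\dot\phi|\le|u_1|/2$.

Put $x'=x+\tau u$ and $\Delta=\tau|u_1|>0$. If $x_1u_1<0$, then $u_2=\dot\phi+2|u_1|>|u_1|$. Hence $u\in U$ and $x'\in U$.

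If $x_1u_1\ge0$, then $|x_1'|=|x_1|+\Delta$ and $\phi(x')\ge\phi(x)-\Delta/2$. Suppose that $x'\notin U$. Then $\ell(x)\le4\Delta$, so $\chi(x)\le\Delta/4$, whereas $\chi(x')=0$. Thus $|\psi|$ grows by at least $3\Delta/4$. Both $h_1$ and $|h_2|$ increase, and $\Theta(x')>\Theta(x)$.

So $\Theta(x')\le\Theta(x)$ implies $x'\in U$, and hence $x'\in W$.

(ii) (Deterministic rules fail) *Consider a deterministic method that learns about $h$ only by querying $(h(q),Dh(q))$ at a sequence of points $q$, including its iterates. Suppose that it starts at $\|x_0\|\ge1$ and that every new iterate arises from an earlier one by a Newton step of accuracy $\alpha$. Then there is an $h$, with $h$ and $h^{-1}$ Lipschitz of rank $2$ and differentiable at all query points, such that $\Theta\ge3/4$ at all iterates.*

We use a resisting oracle in the sense of Nemirovski and Yudin (1983), built from slowly winding spirals like those of John (1961). Let $\mathcal O$ be the set of $2\times2$ matrices with positive determinant and singular values in $(1/2,2)$. It is open and connected, and it contains $\pm\mathrm{Id}$. Put $\epsilon=(1-\alpha)/4$.

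Starting from $h^0(x)=x$, we construct smooth maps $h^j$ with $Dh^j\in\mathcal O$ everywhere. When the $j$-th distinct query point $q_j$ arrives, choose a smooth path $B:[0,1]\to\mathcal O$ from $-\mathrm{Id}$ to $Dh^{j-1}(q_j)$. Put
$$h^j(x)=h^{j-1}(x)+\big[B(\zeta(\|x-q_j\|))-B(1)\big](x-q_j).$$
Here $\zeta$ is smooth with values in $[0,1]$, vanishes near $0$ and equals $1$ on $[r_j,\infty)$.

Since $\int_0^{r_j}dr/r=\infty$, both $r_j$ and $\sup_rr|\zeta'(r)|$ can be made arbitrarily small. Then $Dh^j$ is uniformly close to $B(\zeta)$ on $q_j+r_j\mathbb B$, and so lies in $\mathcal O$. We also take $r_j$ so small that
$$\|h^j(x)-h^{j-1}(x)\|\le2^{-j}\epsilon\min\{1,\|x-q_1\|^2,\dots,\|x-q_{j-1}\|^2\}\quad\forall x.$$
The query is answered by $h^j(q_j)$ and $Dh^j(q_j)=-\mathrm{Id}$.

The last map, or the uniform limit, is our $h$. It agrees with all answers and satisfies $\|h(x)-x\|\le\epsilon$, so it is onto by Brouwer's theorem. By Hadamard's global inverse function theorem, each $h^j$ is invertible, with $h^j$ and its inverse Lipschitz of rank $2$. These bounds pass to $h$.

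At an iterate with $\|x\|\ge1$, condition (1) reads $\|h(x)-u\|\le\alpha\|h(x)\|$. Hence
$$\|u-x\|\le\epsilon+\alpha(\|x\|+\epsilon)<\|x\|.$$
This gives $\langle u,x\rangle>0$ and $\|x+\tau u\|>\|x\|$. All iterates therefore have norm at least $1$, and $\Theta\ge1-\epsilon\ge3/4$ there.

### 2.3 Global convergence

We can now state the main result.

**Theorem 2** (Global convergence) *For every $\kappa\ge1$ there are $N_0\in\mathbb N$ and $q\in(0,1)$, depending only on $n,\kappa,\alpha,\gamma,\sigma$, with the following property. Apply the algorithm of Sect. 2.1 to any $h\in C^{0,1}(\mathbb R^n,\mathbb R^n)$, with $x_0\in D_h$, $R_0\ge\Theta(x_0)$ and $N\ge N_0$. Then, almost surely, if the run is infinite and $\{y_l\}$ has a $\kappa$-regular accumulation point $x^*$,*
$$h(x^*)=0,\qquad y_l\to x^*,\qquad\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le q.$$
*For $N=\infty$, almost surely every regular accumulation point is a zero and is the limit of the whole sequence.*

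For $R_0=\Theta(x_0)$ and finite $N$, this is by Proposition 1 a theorem about (PS) with the bounded memory $2N-1$. The choice $N=\infty$ requires no knowledge of $\kappa$.

*Proof* Take $N_0,\pi,s_0$ from Proposition 2.

1. *Convergence of the sequence.* This part is deterministic and follows an argument of Eisenstat and Walker (1994) for smooth equations. Let $h$ be $(L,c)$-regular on an open set $\Omega$. For $k\ge1$, (6) gives
$$\sigma^{i_k}R_k\le\gamma^{-1}(\Theta_k-\Theta_{k+1})+(\Theta_{k-1}-\Theta_k).$$
By (4) and (5), a retained step of iteration $k$ that starts in $\Omega$ has length at most $2c^{-1}\tau_jR_k$. The $\tau_j$ of the successful trial sum to at most $\sigma^{i_k}$. So the retained steps that start in $\Omega$ and belong to iterations $k\ge K\ge1$ have total length at most
$$\frac2c\sum_{k\ge K}\sigma^{i_k}R_k\le\frac4{\gamma c}\,\Theta_{K-1}.\tag{15}$$

Let $x^*\in\Omega$ be an accumulation point and let $x^*+2\epsilon\mathbb B\subset\Omega$. The left side of (15) is the tail of a convergent series, so it is eventually less than $\epsilon$. After a sufficiently late visit to $x^*+\epsilon\mathbb B$, the sequence therefore cannot leave $x^*+2\epsilon\mathbb B$. Hence $y_l\to x^*$, and
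$$\|x_k-x^*\|\le\frac4{\gamma c}\,\Theta_{k-1}\quad\text{for large }k.\tag{16}$$

2. *An estimate for the levels.* Assume in addition that $L\le\kappa c$. Call an integer $i_*\ge1$ *admissible* if $\sigma^{i_*}\le s_0$ and $(1-\pi)^{i_*}\le1/4$. Given $\Omega,c,i_*$, call a point $x$ *safe* if
$$x+2c^{-1}\sigma^{i_*}\Theta(x)\mathbb B\subset\Omega.$$
Let $\mathcal F_k$ be the history before iteration $k$. For $k\ge1$ put
$$a_k=\max\{i_*,i_{k-1}-1\},\qquad B_k=2^{\max\{i_k,a_k\}}.$$
For $s=\sigma^i$ with $i\ge a_k$, inequality (6) gives
$$R_k=\Theta_{k-1}\ge(1+\gamma\sigma^{i_{k-1}})\Theta_k\ge(1+\gamma\sigma s)\Theta_k.$$
Thus the previous decrease supplies the slack (11).

Suppose that iteration $k$ is executed from a safe point. By Proposition 2, each trial of level $i\ge a_k$ succeeds with probability at least $\pi$. Each such level has at least $i_*$ trials, so $\mathbb P(i_k\ge a_k+j\mid\mathcal F_k)\le4^{-j}$ for $j\ge1$. It follows that
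$$\mathbb E[B_k\mid\mathcal F_k]\le2^{a_k}\Big(1+\sum_{j\ge1}2^{j-1}4^{-j}\Big)=\frac32\,2^{a_k}.\tag{17}$$

3. *A supermartingale.* Define $b>0$ by $(1-\gamma\sigma^{i_*})^b=1/2$, and put $W_k=2^{a_k}\Theta_k^b$. If $i_k\le i_*$, then $a_{k+1}=i_*\le a_k$ and $\Theta_{k+1}^b\le\Theta_k^b/2$. If $i_k>i_*$, then $a_{k+1}=i_k-1$. In both cases $W_{k+1}\le B_k\Theta_k^b/2$. At safe points, (17) therefore gives
$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le\tfrac34W_k.$$

Fix $K\ge1$. For $k\ge K$, let $A_k$ be the event that $x_k$ exists and $x_K,\dots,x_{k-1}$ are safe. Conditionally on $\mathcal F_K$, the sequence $(4/3)^kW_k1_{A_k}$ is a nonnegative supermartingale, so it is almost surely bounded. Hence, almost surely, if the run is infinite and $x_k$ is safe for all large $k$, then
$$\limsup_{k\to\infty}\Theta_k^{1/k}\le(3/4)^{1/b}.\tag{18}$$

4. *Conclusion.* Consider the open balls with rational center and radius on which $h$ is $(L,c)$-regular for some $L\le\kappa c$. Fix such constants for each ball. Outside one null event, part 3 holds for all these balls and all admissible $i_*$.

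A $\kappa$-regular accumulation point $x^*$ lies in one of these balls, and $x_k\to x^*$ by part 1. Since $\Theta_k\le\Theta_0$, all late $x_k$ are safe if $i_*$ is large enough. By (18), $\Theta_k\to0$, and so $h(x^*)=0$.

Now that $\Theta_k\to0$, all late $x_k$ are safe also for the smallest admissible $i_*$. This integer depends only on $n,\kappa,\alpha,\gamma,\sigma$. With the corresponding $q=(3/4)^{1/b}$, the rate follows from (16) and (18). For $N=\infty$, apply the result to all integers $\kappa\ge1$. □

If regularity is uniform, the expected work is bounded independently of the fine structure of $h$.

**Corollary 1** (Global complexity) *Let $h$ be $(L,c)$-regular on $\mathbb R^n$ with $L\le\kappa c$, and let $N\ge N_0$ and $x_0\in D_h$.*

(i) *For any $R_0\ge\Theta(x_0)$, the algorithm almost surely stops at a zero or converges to one.*

(ii) *Let $R_0=2\Theta(x_0)$ and $\epsilon\in(0,1)$. The expected number of Newton steps until $\Theta(x_k)\le\epsilon\,\Theta(x_0)$, including those in failed trials, is at most $C(1+\log(1/\epsilon))$. The constant $C$ depends only on $n,\kappa,\alpha,\gamma,\sigma$.*

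*Proof* (i) By (15) with $\Omega=\mathbb R^n$, an infinite run has finite length and therefore converges. Theorem 2 and Proposition 1 give the assertion.

(ii) Take $\Omega=\mathbb R^n$, the smallest admissible $i_*$, and $a_0=i_*$. Every point is safe, and the choice of $R_0$ makes (17) valid for $k=0$ as well. Let $k_\epsilon$ be the first index with $\Theta_k\le\epsilon\Theta_0$. We have
$$2^{a_{k+1}}\le B_k/2+2^{i_*}1_{\{i_k\le i_*\}}.$$
Each index with $i_k\le i_*$ reduces $\Theta^b$ at least by half. So at most $b\log_2(1/\epsilon)$ such indices satisfy $k+1<k_\epsilon$.

Put $S_{-1}=0$ and $S_K=\sum_{k\le K}\mathbb E[B_k1_{\{k<k_\epsilon\}}]$. By (17),
$$S_K\le\tfrac34S_{K-1}+\tfrac32\,2^{i_*}\big(1+b\log_2(1/\epsilon)\big).$$
Hence $S_K\le6\cdot2^{i_*}(1+b\log_2(1/\epsilon))$ for all $K$. Iteration $k$ contains at most $1+i_k(i_k+1)/2\le2^{i_k}\le B_k$ trials. By (7), the expected number of steps of a trial, given the past, is less than $2$. □

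For the function of Example (i), the memory thus decides the outcome. No run of (PS) with $M=0$ that starts in $W$ and consists of Newton steps of accuracy $\alpha$ approaches the zero. With a suitable finite $M$, our rule converges almost surely from every point of $W\cap D_h$.

### 2.4 Superlinear and quadratic convergence

An approximation condition is needed only for fast local convergence, and only at the zero. At points of differentiability, Kummer's condition (CA) for a zero $x^*$ reads
$$\|h(x)-Dh(x)(x-x^*)\|\le o(x-x^*),\qquad x\in D_h,\tag{19}$$
where $o(u)/\|u\|\to0$ as $u\to0$. It holds, for example, if $h$ is semismooth at $x^*$.

**Theorem 3** (Local convergence) *Let an infinite run converge to a regular zero $x^*$ at which (19) holds. Then $i_k=0$ for all large $k$, and*
$$\|x_{k+1}-x^*\|\le c^{-1}\big(o(x_k-x^*)+L^2\|x_k-x^*\|^2\big),$$
*where $L,c$ are regularity constants near $x^*$. The convergence is superlinear, and it is quadratic if $o(u)=O(\|u\|^2)$.*

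*Proof* The vertex $z_1$ of the full trial from $x_k$ satisfies
$$Dh(x_k)(z_1-x^*)=Dh(x_k)(x_k-x^*)-h(x_k)+\min\{\alpha,\Theta_k\}\,\Theta_k\,\xi.$$
By (4), (19) and $\Theta_k\le L\|x_k-x^*\|$, the stated bound holds for $\|z_1-x^*\|$ when $k$ is large. From (4) and (19) we also get $\Theta_k\ge\frac c2\|x_k-x^*\|$ for large $k$. Hence
$$\Theta(z_1)/\Theta_k\le L\|z_1-x^*\|/\Theta_k\to0$$
uniformly in $\xi$. So the full trial eventually always succeeds, and $x_{k+1}=z_1$. □

## 3 Application to nonlinear complementarity problems

Let $a,b\in C^{0,1}(\mathbb R^n,\mathbb R^n)$. A point $x$ satisfies
$$a(x)\ge0,\qquad b(x)\ge0,\qquad\langle a(x),b(x)\rangle=0\tag{20}$$
exactly when, for some $y$, the pair $(x,y)$ is a zero of the generalized Kojima function
$$F(x,y)=\big(a(x)-y^+,\ -b(x)-y^-\big).$$
Here $y_i^+=\max\{0,y_i\}$ and $y_i^-=\min\{0,y_i\}$.

Bütikofer (2008, Sects. 3 and 4) treats continuously differentiable data. He announces that (T) can be omitted for this problem if the Lipschitz ranks of the paths stay bounded, and he expects that it can be omitted for all generalized Kojima functions with $C^1$ data. For our choice of paths and at regular accumulation points, Theorem 2 gives this conclusion almost surely, even when the data are only locally Lipschitz.

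Regularity cannot simply be dropped. For $n=1$, $a(x)=x$ and $b(x)=-x-1$ we have $F_2-F_1=1+|y|$. So $F$ has no zero, although $\|F\|$ has bounded level sets and $DF$ is nonsingular wherever it exists. Almost every run is then infinite and has an accumulation point that is not a zero.

The uniform P-property gives regularity everywhere.

**Corollary 2** (Lipschitz data) *Let $a,b$ be Lipschitz on $\mathbb R^n$ with rank $L$. Suppose that, for some $\mu>0$,*
$$\max_i\,(a_i(x)-a_i(x'))(b_i(x)-b_i(x'))\ge\mu\|x-x'\|^2\quad\forall x,x'.$$
*Then (20) has a unique solution, and Corollary 1 applies to $F$ with a number $\kappa$ that depends only on $L$ and $\mu$.*

*Proof* Put $(e,f)=F(x,y)-F(x',y')$ and $\omega=\|(e,f)\|$. Write $\Delta$ for differences between the two points. Since $y_i^+$ and $y_i^-$ are nondecreasing in $y_i$,
$$(\Delta a_i-e_i)(\Delta b_i+f_i)=-\Delta y_i^+\,\Delta y_i^-\le0.$$
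Hence $\mu\|\Delta x\|^2\le2L\omega\|\Delta x\|+\omega^2$. Together with $\Delta y=\Delta a-\Delta b-e-f$, this gives $\|(\Delta x,\Delta y)\|\le C\omega$, where $C$ depends only on $L$ and $\mu$.

So $F$ is injective and has closed range. Its range is open by invariance of domain. Thus $F$ is a bi-Lipschitz homeomorphism of $\mathbb R^{2n}$, and (3) holds with $c=1/C$. □

## 4 Summary and conclusions

For square local Lipschitz systems we have removed condition (T) from the convergence theorem for the nonmonotone path search, at regular accumulation points and for a random choice of paths. A finite memory suffices, the whole sequence converges, and the outer iterates have a uniform R-linear rate. Bütikofer (2008, Sect. 2.1) expected no stronger convergence results from the nonmonotone rule than from the monotone one. Example (i) and Corollary 1 separate the two rules for runs made of Newton steps.

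We close with a comparison to other approaches.

*Damped Newton methods.* Ralph (1994) assumes a nonsingular uniform Newton approximation, and Han et al. (1992) use conditions comparable to (T). Qi (1993) characterizes when a semismooth, strongly BD-regular accumulation point of a damped Newton method is a zero, in terms of eventual unit steps. Bütikofer and Klatte (2010) refine the analysis of (PS) and adapt it to $C^{1,1}$ programs. Theorem 2 assumes nothing about linearization errors or about the behavior of the step lengths. It is a Lipschitz counterpart of the result of Eisenstat and Walker (1994) that, for $C^1$ equations, accumulation points with nonsingular Jacobian are zeros.

*Generalized derivatives.* Hoheisel et al. (2012) and Roubal (2026) prove local and semilocal results that combine regularity with an approximation hypothesis. Gfrerer (2024) globalizes the semismooth\* method for optimization problems, where an objective function is available. We use no objective function and no closeness of $x_0$ to a zero.

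*Randomization.* Sampling in order to meet only points of differentiability is familiar from gradient sampling (Burke et al. 2005), which aims at Clarke stationary points. Jordan et al. (2023) separate deterministic from randomized methods in Lipschitz optimization, and Example (ii) is in that spirit. Huynh and Engquist (2026) prove almost sure convergence of a randomized Newton method in nonconvex optimization by a recurrence argument.

Our result has limits. Theorem 1 covers normed spaces and arbitrary admissible paths, so it is not contained in Theorem 2. The constants $N_0$, $q$ and $C$ come from a compactness argument and may be very unfavorable. We make no claim of practical efficiency, or of an advantage over derivative-free search: the theorem determines what damped Newton steps can achieve. We do not know explicit bounds for these constants, whether the memory can be chosen independently of $\kappa$, or whether the look-ahead can be avoided.
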